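# Stochastic MPC with resets and linearized Cantelli constraints can diverge under multiplicative uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stochastic Model Predictive Control scheme of Mark and Liu, which linearizes Cantelli's inequality and resets the prediction to the measured state whenever this is feasible. We construct a three-state plant with multiplicative noise that comes to rest in two steps when uncontrolled. On this plant the scheme stays feasible but diverges doubly exponentially in mean square, from arbitrarily small initial states. With the linear-quadratic gain and standard terminal ingredients, this holds for all positive diagonal weights, every horizon $N\ge3$ and every i.i.d. zero-mean, unit-variance noise with unbounded support. The published convergence claim is therefore false. For noise with a bounded density we find the exact threshold and rate of pathwise divergence. We then extend the plant to a chain of $M$ subsystems and consider all causal controllers that impose the linearized constraint from the measured state whenever the scheme would. One of them converges in mean square if the noise has a finite moment of order $(6+4\sqrt2)\,2^M$. If the noise has two-sided polynomial tails of smaller order, none does, on an open set of feasible initial states.

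## 1 Introduction

Stochastic Model Predictive Control (MPC) uses a probabilistic model of the uncertainty to trade performance against the risk of violating constraints. For linear systems with multiplicative noise, the predicted mean and covariance lead to a convex problem (Primbs and Sung, 2009). Cantelli's inequality then converts chance constraints into constraints on these two moments.

Two further devices go back to Farina et al. (2013). The square root in Cantelli's bound is replaced by a tangent, and the prediction starts either at the measured state or at the previous prediction. Farina and Scattolini (2016) treat multiplicative noise and leave the choice of the initial condition to the optimizer. Mark and Liu (2022) develop a distributed scheme that resets to the measured state whenever the resulting problem is feasible. Their main theorem asserts mean-square convergence for zero-mean white noise with unit variance.

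For additive noise, Hewing and Zeilinger (2018) bound the average cost of this reset rule when the feasible set is bounded. They, and Köhler and Zeilinger (2022), also show that resets can invalidate chance constraints in closed loop. For multiplicative noise, Ravasio et al. (2024) obtain mean-square convergence with indirect feedback. Known negative results include loss of feasibility under random input losses (Trodden and Li, 2026) and instability caused by input constraints (Cetinkaya and Kishida, 2021). We know of no earlier example in which a scheme of the present type destabilizes a stable plant, and of no bound on the number of noise moments that it needs.

In this paper we give both, using one family of plants with i.i.d. noise and no input constraints.

- **Divergence.** On a three-state plant, with diagonal weights, horizon $N\ge3$ and a class of designs that includes the linear-quadratic one, the scheme gives $\mathbb E\|x(k)\|^2\ge\exp(2^k)$ for large $k$. If the noise has a bounded density, sample paths diverge with positive probability exactly when an explicit probability exceeds $1-\log_32$. For Gaussian noise this happens at all sufficiently *small* positive noise intensities.
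- **A limit on redesign.** On a chain of $M$ subsystems, consider any controller that keeps the linearized constraint and the reset rule. The sharp moment threshold for mean-square convergence within this class is $(6+4\sqrt2)\,2^M$. Without the linearization, two moments suffice on the same chain.

Section 2 introduces the plants and Section 3 recalls the scheme. Sections 4 and 5 contain the two main results, and Section 6 evaluates them numerically. All proofs are collected in the appendix.

### Notation

Matrix inequalities refer to the semidefinite order, $\|x\|_Q^2=x^\top Qx$ and $t_+=\max\{t,0\}$. The successor of a state $x$ is $x^+$. A prediction made at time $k$ for time $k+t$ carries the argument $(t|k)$. The symbols $c$ and $\bar c$ denote positive constants that do not depend on time or on the noise realization and may change from line to line.

## 2 Distributed systems and chance constraints

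### 2.1 Problem setup

Subsystem $i\in\{1,\dots,M\}$ has a neighborhood $\mathcal N_i\ni i$ with stacked state $x_{\mathcal N_i}$. Its dynamics and chance constraint are

$$x_i^+=A_{\mathcal N_i}x_{\mathcal N_i}+B_iu_i+(C_{\mathcal N_i}x_{\mathcal N_i}+D_iu_i)w_i,\qquad \Pr(H_ix_i(k)\le1)\ge p,\tag{1}$$

where $H_i$ is a row vector and $p\in(0,1)$.

**Assumption 1.** The variables $w_i(k)$ are independent copies of a scalar variable $w$ with zero mean, unit variance and unbounded support.

The information $\mathcal F_k$ available at time $k$ contains the past noise and is independent of the present and future noise. We put $\pi_0=\min\{\Pr(w\ge0),\Pr(w\le0)\}>0$.

### 2.2 A chain of subsystems

Fix a noise intensity $\sigma>0$. Subsystem 1 has state $(y_1,s,b_1)$ and input $(a,r_1)$:

$$y_1^+=-a-b_1+\sigma s\,w_1,\qquad s^+=(1+\sigma w_1)\,a,\qquad b_1^+=r_1.\tag{2a}$$

Each subsystem $i=2,\dots,M$ has state $(y_i,b_i)$ and input $r_i$:

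$$y_i^+=-r_i+\sigma b_{i-1}w_i,\qquad b_i^+=r_i.\tag{2b}$$

The constrained outputs are $H_ix_i=y_i$.

There are two ways to lower $y_1$. The fast input $a$ acts at once, but it charges the noise channel $s$. The reserve $b_1$ must be ordered one step ahead. With zero input, $x(2)=0$ for every initial state and every noise realization.

## 3 Stochastic MPC

We recall the scheme of Mark and Liu (2022, Algorithm 2). Its optimization problems are assumed to be solved exactly.

### 3.1 Predictive mean-variance dynamics

The predicted input is $u=v+K(x-z)$, where $K$ is a fixed structured gain and $z^+=Az+Bv$. Write $A_K=A+BK$ and $C_K=C+DK$, with local versions $A_{i,K}$ and $C_{i,K}$. The block-diagonal covariance $\Sigma$ follows

$$\Sigma_i^+=|\mathcal N_i|\big(A_{i,K}\Sigma_{\mathcal N_i}A_{i,K}^\top+C_{i,K}\Sigma_{\mathcal N_i}C_{i,K}^\top\big)+e_ie_i^\top,\qquad e_i=C_{\mathcal N_i}z_{\mathcal N_i}+D_iv_i.\tag{3}$$

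For $M=1$ this recursion is exact.

### 3.2 Chance constraint reformulation

Let $f=\sqrt{p/(1-p)}$. Cantelli's condition $H_iz_i+f(H_i\Sigma_iH_i^\top)^{1/2}\le1$ is replaced by the stronger linearized condition

$$H_iz_i(t|k)+\eta\,H_i\Sigma_i(t|k)H_i^\top\le h,\qquad t=0,\dots,N-1.\tag{4}$$

Here $h=1-\epsilon/2$ and $\eta=f^2/(2\epsilon)$, with a design parameter $\epsilon\in(0,1]$. We abbreviate

$$\gamma=\eta\sigma^2,\qquad \mu=1+\sigma^2 .$$

### 3.3 Cost function and terminal constraints

Given block-diagonal weights $Q\ge0$, $R>0$ and $P>0$, the scheme minimizes

$$\sum_{t=0}^{N-1}\Big(\|z(t|k)\|_Q^2+\|v(t|k)\|_R^2+\operatorname{tr}\big((Q+K^\top RK)\Sigma(t|k)\big)\Big)+\|z(N|k)\|_P^2+\operatorname{tr}\big(P\Sigma(N|k)\big)$$

over $v(\cdot|k)$. The constraints are (4) and

$$\|z_i(N|k)\|_{P_i}^2\le\alpha_i(k),\qquad \Sigma_i(N|k)\le\Sigma_{f,i}.$$

The terminal data satisfy $\Sigma_{f,i}\ge0$, $\alpha_i(k)\ge0$ and $\sum_i\alpha_i(k)\le\alpha$.

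### 3.4 Initial conditions

Mode (S1) sets $(z(0|k),\Sigma(0|k))=(x(k),0)$ and is used whenever it is feasible. Otherwise mode (S2) uses $(z(1|k-1),\Sigma(1|k-1))$. The applied input is $u(k)=v(0|k)+K(x(k)-z(0|k))$.

**Lemma 1.** *Consider plant (2). Let $N\ge M+2$, let $Kx$ depend only on $b_1,\dots,b_M$, and let $y_i(0)\le h$ for all $i$. Then the scheme is feasible at all times and $u(k)=v(0|k)$. It uses (S1) at time $k$ if and only if $y_i(k)\le h$ for all $i$.*

## 4 Divergence of the closed loop

In this section $M=1$ and we drop the subsystem index.

**Assumption 2.** The weights $Q=\operatorname{diag}(Q_y,Q_s,Q_b)$ and $R=\operatorname{diag}(R_a,R_r)$ are positive definite, $N\ge3$, and $Kx$ depends only on $b$. The terminal level is the constant $\alpha$. For all $z$ with $\|z\|_P^2\le\alpha$,

$$\begin{aligned}&A_K^\top PA_K+C_K^\top PC_K+Q+K^\top RK\le P,\\ &A_K\Sigma_fA_K^\top+C_K(\Sigma_f+zz^\top)C_K^\top\le\Sigma_f,\\ &Hz+\eta H\Sigma_fH^\top\le h.\end{aligned}\tag{5}$$

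Conditions (5) are the usual terminal conditions, and they can be met for all such weights. Put

$$\omega_a=R_a+\mu(Q_s+\sigma^2Q_y),\qquad \kappa=\frac{Q_y}{Q_y+\omega_a}.$$

The Riccati equation of the plant is solved by

$$P=\operatorname{diag}\big(Q_y,\;Q_s+\sigma^2Q_y,\;Q_b+(1-\kappa)Q_y\big),\qquad Kx=(-\kappa b,\,0).\tag{6}$$

It remains to take $\Sigma_f$ as a small multiple of $\operatorname{diag}(\mu,1,0)$ and then $\alpha>0$ small. Section 6 gives an instance in which the synthesis of Mark and Liu itself produces a design satisfying Assumption 2.

### 4.1 The closed-loop recursion

Define

$$X_k=|a(k)|,\qquad \xi_k=1+\sigma w(k),\qquad \zeta_k=\xi_k^2-\mu .$$

Note that $\mathbb E\zeta_k=0$.

After using the fast input, the optimizer orders a reserve of about $\gamma\mu X_k^2$, which covers the predicted variance. After a reset, (4) asks for about $\gamma\xi_k^2X_k^2$. Any shortfall must be supplied by the fast input, whose size is thereby squared. A surplus reduces it only to the order $X_k^{2/3}$. The next lemma makes this precise.

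**Lemma 2.** *Let Assumption 2 hold and let $y(0)\le h$. There are constants $c,\bar c,L_0>0$ and a function $G$ with $c(a^2+a^4)\le G(a)\le\bar c(a^2+a^4)$ such that, for all $k\ge0$:*

1. *$X_{k+1}\le\gamma(\zeta_k)_+X_k^2+\bar cX_k^{2/3}$.*
2. *Suppose that $X_k\ge L_0$ and (S1) is used at time $k+1$. Then $X_{k+1}\ge\gamma\zeta_kX_k^2$. If also $\zeta_k\le-1/X_k$, then $X_{k+1}\ge cX_k^{2/3}$.*
3. *(S1) is used at time $k+1$ if $s(k)w(k)\le0$. The same holds if (S1) is used at time $k$ and $\sigma|w(k)|\le\gamma|s(k)|$.*
4. *If $\zeta_k\le0$, then $G(a(k+1))\le G(a(k))-cX_k^2$. If also $\gamma\mu X_k^2\le h$, then $X_{k+1}=0$. Whenever $X_k=0$, we have $x(j)=0$ for all $j\ge k+2$.*
5. *$0\le b(k+1)\le\gamma\mu X_k^2$, and $b(k+1)\ge X_k$ if $X_k\ge L_0$.*
6. *If $x(0)=(0,0,\bar b)$ with $\bar b>0$, then $X_0>0$. Moreover $X_0\to\infty$ as $\bar b\to\infty$.*

### 4.2 Mean-square and pathwise divergence

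**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x(0)=(0,0,\bar b)$ with any $\bar b>0$. Then the scheme is feasible at all times and*

$$\mathbb E\|x(k)\|^2\ge\exp(2^k)\quad\text{for all sufficiently large }k.$$

The behavior of the sample paths is governed by

$$q=\Pr\big((1+\sigma w)^2>1+\sigma^2\big),\qquad \chi=q\ln2+(1-q)\ln\tfrac23 .$$

We have $\chi>0$ if and only if $q>1-\log_32\approx0.369$.

**Theorem 2.** *In the setting of Theorem 1, let $w$ have a bounded density.*

*(a) If $q\le1-\log_32$, then almost surely $x(k)=0$ for all sufficiently large $k$.*

*(b) If $q>1-\log_32$, then almost surely either $x(k)=0$ for all sufficiently large $k$, or*

$$\lim_{k\to\infty}\frac{\ln\ln\|x(k)\|}{k}=\chi .\tag{7}$$

*The probability $\pi(\bar b)$ of (7) lies in $(0,1)$ for every $\bar b>0$, and it tends to one as $\bar b\to\infty$.*

Neither the threshold nor the rate depends on $N$, $p$, $\epsilon$, the weights or the terminal ingredients. Doubly exponential growth is also the worst type of growth that the scheme can produce.

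**Proposition 1.** *Apply the scheme to any network (1) satisfying Assumption 1. Almost surely on the event that it stays feasible,*

$$\limsup_{k\to\infty}\frac{\ln\ln(e+\|x(k)\|)}{k}\le(MN+1)\ln2 .$$

**Remark 1.** Theorem 1 contradicts the convergence statement in the main theorem of Mark and Liu (2022). Their proof bounds the new optimal cost by the cost of the shifted plan. That plan starts from the pair (S2), so the bound need not hold when Algorithm 2 selects (S1). Schemes that select the mode by comparing costs are not covered by our results.

**Remark 2.** The example uses that (S1) is feasible on an unbounded set, and we claim no divergence for bounded feasible sets. Suppose that resets are allowed only when $\|x(k)\|\le L$. The trajectories are then unchanged until they first leave this ball. In case (b), therefore, $\sum_k\mathbb E\|x(k)\|^2\ge\pi(\bar b)L^2$ for all $L\ge\bar b$, so this modification admits no cost bound that is uniform in $L$.

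## 5 A moment threshold for all resetting controllers

We now return to general $M$ and ask what a redesign can achieve. In mode (S1), constraint (4) at $t=1$ contains the exact conditional variance. For plant (2) it reads

$$a(k)+b_1(k)\ge\gamma s(k)^2-h,\qquad r_i(k)\ge\gamma b_{i-1}(k)^2-h\quad(i\ge2).\tag{8}$$

**Definition 1.** A causal controller for (2) is *resetting* if it satisfies (8) at every time $k$ at which $y_i(k)\le h$ for all $i$.

Such a controller may be centralized, nonlinear, randomized and history dependent, and it may know the noise law. By Lemma 1, the class contains the scheme of Section 3 for the horizons and gains considered there, whatever cost is minimized. Put

$$\nu_M=(6+4\sqrt2)\,2^M .$$

**Theorem 3.** *Consider plant (2) under Assumption 1.*

*(a) Suppose that, for some $\nu<\nu_M$ and $c_0>0$,*

$$\min\{\Pr(w\ge t),\Pr(w\le-t)\}\ge c_0t^{-\nu}\quad\text{for all }t\ge1.\tag{9}$$

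*Then there is an integer $k^*$ with the following property. Take any resetting controller and any initial state with $y_i(0)\le h$ for all $i$ and $\gamma s(0)^2>h+b_1(0)$. Among any $k^*$ consecutive positive times there is one at which $\mathbb E\|x(k)\|^2=\infty$.*

*(b) Suppose that $\mathbb E|w|^{\nu_M}<\infty$. For sufficiently large $\Lambda$, the distributed feedback*

$$a=(\gamma s^2-b_1)_+,\qquad r_1=\Lambda a^{2+\sqrt2},\qquad r_i=\gamma b_{i-1}^2\quad(i\ge2)$$

*satisfies (8) at all times, and $\mathbb E\|x(k)\|^2\to0$ exponentially from every initial state.*

*(c) For every noise law in Assumption 1 and sufficiently large $\Lambda$, the distributed feedback*

$$a=(f\sigma|s|-b_1)_+,\qquad r_1=\Lambda a,\qquad r_i=f\sigma|b_{i-1}|\quad(i\ge2)$$

*satisfies the unlinearized one-step Cantelli condition from the measured state at all times. Again $\mathbb E\|x(k)\|^2\to0$ exponentially from every initial state.*

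In (b) and (c), the gain $\Lambda$ depends on the noise law, and the chance constraints hold conditionally on $\mathcal F_k$ one step ahead. Part (c) shows that the loss in (a) is caused by the linearization.

**Remark 3.** Let $\epsilon<1$ and $s(0)=1/(f\sigma)$, with all other states zero. Then $\gamma s(0)^2=1/(2\epsilon)>h$, so part (a) applies to this state. Yet the input $u=0$ satisfies all chance constraints by Cantelli's inequality and gives $x(2)=0$.

## 6 Numerical example

The numbers below come from the preceding formulas, not from simulation.

We take $p=0.7$ and $\epsilon=0.5$ as in Mark and Liu (2022), so that $\eta=7/3$ and $h=3/4$. Let $M=1$, $N\ge3$, $Q=30I$, $R=30I$ and $0<\sigma\le1/2$. Their synthesis (Section 4.3 there) maximizes $\det P^{-1}$ subject to the first inequality in (5) and

$$\Sigma_f=P^{-1}\ge\psi I,\qquad A_K\Sigma_fA_K^\top+2C_K\Sigma_fC_K^\top\le\Sigma_f .\tag{10}$$

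We choose $\psi=1/60$.

The Riccati pair (6) has $P=30\operatorname{diag}(1,\mu,2-\kappa)\le60I$ and $\kappa=1/(2+\mu^2)\le1/3$. It satisfies (10), because

$$\operatorname{tr}\Big(P\big(A_KP^{-1}A_K^\top+2C_KP^{-1}C_K^\top\big)\Big)=\frac{(1-\kappa)^2+\mu(1+2\sigma^2)\kappa^2}{2-\kappa}+\frac{2\sigma^2}{\mu}\le\frac12+\frac25<1 .$$

The Riccati matrix is the least solution of the first inequality in (5), and it admits only the gain (6). The synthesis therefore returns this pair, with zero relaxation term and hence a constant terminal level. Their linear program for the level gives $\alpha=1/2$. On the terminal set, $zz^\top\le\psi I\le\Sigma_f$ and $Hz+\eta H\Sigma_fH^\top<0.21$. Thus Assumption 2 holds.

Now let $w$ be Gaussian with tail function $\bar\Phi$. Then

$$q=\bar\Phi(t)+\bar\Phi(1/t),\qquad t=\frac{\sqrt{1+\sigma^2}-1}{\sigma}\in(0,1).$$

Since $t^{-2}-t^2>4\ln(1/t)$, the probability $q$ decreases in $t$ and hence in $\sigma$. For every design in Assumption 2, pathwise divergence therefore has positive probability exactly when $0<\sigma<\sigma^*\approx0.76$.

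| $\sigma$ | $q$ | $\chi$ | Mean square | Sample paths |
|---|---|---|---|---|
| 0.01 | 0.498 | 0.142 | diverges | diverge with positive probability |
| 0.1 | 0.480 | 0.122 | diverges | diverge with positive probability |
| 0.5 | 0.407 | 0.041 | diverges | diverge with positive probability |
| 1 | 0.347 | −0.024 | diverges | reach zero almost surely |

*Table 1. Effect of the intensity of Gaussian noise.*

Finally, let $w$ be a Student variable scaled to unit variance. For $M=1$ we have $\nu_1\approx23.3$. With 23 degrees of freedom, no resetting controller keeps the second moment finite from the states in Theorem 3(a). With 24, one of them converges exponentially. For $M=5$ the corresponding numbers are 373 and 374.

## 7 Conclusion

Under multiplicative noise, the linearized Cantelli constraint asks for a margin that is quadratic in the state. Combined with resets, this can turn a plant that comes to rest in two steps into a doubly exponentially divergent loop, even for arbitrarily small Gaussian noise. On the chain constructed here, controllers that retain both ingredients face the sharp moment threshold $(6+4\sqrt2)\,2^M$. A general convergence theorem based on two moments must therefore change the linearization, restrict the resets or restrict the class of plants.

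## Appendix A. Proof of Lemma 1

Let $\mathcal Y$ be the span of the $y_i$-directions, and let $\mathcal S$ be the span of $\mathcal Y$ and the $s$-direction. Both $K$ and $A_K$ vanish on $\mathcal S$. The matrix $C_K$ maps $\mathcal S$ into $\mathcal Y$ and vanishes on $\mathcal Y$. The noise enters only along $\mathcal S$. By induction, in both modes, $x(k)-z(0|k)\in\mathcal S$ and all predicted covariances have range in $\mathcal S$. Hence $u(k)=v(0|k)$.

Consider such an initial pair that satisfies (4) at $t=0$. Plan $a(t|k)=0$ for $t\ge1$ and $r_i(t|k)=0$ for $t\ge i$. Choose $a(0|k)$, then $r_1(0|k)$, and then the remaining values of $r_2,\dots,r_M$ sufficiently large, in this order.

The first two choices secure the constraints on $y_1$ at $t=1,2$. The choice of $r_i$, $i\ge2$, secures those on $y_i$ at $t=1,\dots,i$. At later times these outputs have zero mean and variance. Moreover $z(t|k)=0$ and $\Sigma(t|k)=0$ for $t\ge M+2$, so the terminal constraints hold.

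Feasibility is thus equivalent to (4) at $t=0$. For (S1) this means $y_i(k)\le h$ for all $i$. For (S2) it is the constraint at $t=1$ of the preceding problem. ∎

## Appendix B. Proof of Lemma 2

**The optimization problem.** Fix $k$. Let $\hat a_t$ and $\hat b_t$ be the planned fast input and reserve, so that $\hat b_0=b(k)$. Put $m_t=z_s(t|k)^2+\Sigma_{ss}(t|k)$. By (3),

$$z_y(t+1|k)=-\hat a_t-\hat b_t,\qquad \Sigma_{yy}(t+1|k)=\sigma^2m_t,\qquad m_{t+1}=\mu\hat a_t^2 .$$

With $\omega_b=R_r+Q_b$, the cost equals

$$J_0+Q_y(\hat a_0+\hat b_0)^2+\omega_a\hat a_0^2+Q_y(\hat a_1+\hat b_1)^2+\omega_b\hat b_1^2+J'.\tag{B.1}$$

The constant $J_0$ is the state cost at $t=0$ plus $Q_y\sigma^2m_0$. The term $J'$ is a positive definite quadratic form in $\hat a_1,\dots,\hat a_{N-1},\hat b_2,\dots,\hat b_N$.

The constraints at $t=1,2$ are

$$\hat a_0+\hat b_0\ge\gamma m_0-h,\qquad \hat a_1+\hat b_1\ge\gamma\mu\hat a_0^2-h .\tag{B.2}$$

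Since $N\ge3$, all later constraints involve only the variables of $J'$. They define a closed convex set containing the origin.

**The tail of the plan.** Let $T(\hat a_1)\in[0,\infty]$ be the minimum of $J'$ over this set for given $\hat a_1$. The function $T$ is closed and convex, with $T(0)=0$ and $T(a)\ge R_aa^2$. Put $d(a)=(\gamma\mu a^2-h)_+$.

If $N\ge4$, the cost and constraint at $t=3$ give $T(a)\ge Q_yd(a)^2$. If $N=3$, the terminal covariance constraint gives $T(a)=\infty$ outside a bounded interval. In both cases $T(a)\ge ca^4$ for all $a$.

**The second stage.** Define

$$\Omega(d)=\min\big\{Q_y(\hat a_1+\hat b_1)^2+\omega_b\hat b_1^2+T(\hat a_1):\ \hat a_1+\hat b_1\ge d\big\}.$$

This function is convex and nondecreasing, and the minimizer is unique. For $d\le0$ the minimizer is zero.

For $d>0$ the constraint is active. Comparison with $(\hat a_1,\hat b_1)=(0,d)$ gives

$$Q_yd^2\le\Omega(d)\le(Q_y+\omega_b)d^2,\qquad c\hat a_1^4\le T(\hat a_1)\le2\omega_bd\,\hat a_1 .$$

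Hence $0\le\hat a_1\le\bar cd^{1/3}$. Also $\hat a_1\le d$, since otherwise $(d,0)$ would be cheaper. The optimal reserve $\hat b_1=\rho(\hat a_0)$ therefore satisfies

$$\rho(a)\ge0,\qquad 0\le d(a)-\rho(a)\le\bar c\,d(a)^{1/3}.\tag{B.3}$$

Set $G(a)=\omega_aa^2+\Omega(d(a))$. This function is even and convex, and it has the bounds stated in the lemma.

**The first stage.** The applied fast input solves

$$V(b,m)=\min\{Q_y(a+b)^2+G(a):\ a\ge\gamma m-h-b\}\tag{B.4}$$

with $b=b(k)$ and $m=m_0$. For $b\ge0$, let $-g(b)\in[-b,0]$ be the unconstrained minimizer. Then $g(b)$ minimizes

$$F(g)=Q_yg^2+G(g)-2Q_ybg .$$

The inequality $F(g(b))\le0$ gives $g(b)\le\bar cb^{1/3}$. If $b>0$, then $F$ is negative for small $g>0$, so $g(b)>0$. For $b\ge1$ and a sufficiently small fixed $\delta>0$,

$$-2Q_yb\,g(b)\le F(g(b))\le F(\delta b^{1/3})\le-Q_y\delta b^{4/3}.$$

Thus $g(b)\ge cb^{1/3}$ for $b\ge1$.

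**The recursion.** At time $k+1$, the value of $m_0$ is $\xi_k^2X_k^2$ in mode (S1) and $\mu X_k^2$ in mode (S2). Put $\tilde\zeta_k=\zeta_k$ in the first case and $\tilde\zeta_k=0$ in the second. With $\rho_k=\rho(a(k))$ we obtain

$$b(k+1)=\rho_k,\qquad a(k+1)=\max\big\{\gamma\tilde\zeta_kX_k^2+(\gamma\mu X_k^2-h-\rho_k),\ -g(\rho_k)\big\}.\tag{B.5}$$

By (B.3), the term in parentheses is at most $\bar cX_k^{2/3}$, and it is nonnegative for large $X_k$. Also $g(\rho_k)\le\bar cX_k^{2/3}$, and $g(\rho_k)\ge cX_k^{2/3}$ for large $X_k$. This proves part 1 and the first claim of part 2.

If $\tilde\zeta_k\le-1/X_k$, the first entry in (B.5) is at most $-\gamma X_k+\bar cX_k^{2/3}$. For large $X_k$, both entries are then at most $-cX_k^{2/3}$. This completes part 2.

By (B.2),

$$y(k+1)\le h-\gamma m_0+\sigma s(k)w(k),$$

where $m_0\ge0$, and $m_0=s(k)^2$ in mode (S1). Part 3 now follows from Lemma 1.

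For part 4, shift the optimal plan at time $k$ and append $Kz(N|k)$. By (5), the resulting plan is feasible from the pair (S2). Its cost is at most the optimal cost at time $k$ minus the first stage cost. Inserting (B.1) on both sides gives

$$V(\rho_k,\mu X_k^2)\le G(a(k))-\omega_aX_k^2-\omega_b\rho_k^2 .$$

The function $V$ is nondecreasing in $m$. Hence, if $\zeta_k\le0$, then $G(a(k+1))\le V(\rho_k,\mu X_k^2)$ in either mode. This proves the decrease.

If also $\gamma\mu X_k^2\le h$, then $\rho_k=0$ and (B.5) gives $a(k+1)=0$. If $X_k=0$, then $a$, $s$ and $b$ vanish from time $k+1$ on, and $y$ vanishes from time $k+2$ on.

Part 5 follows from (B.3). For part 6, problem (B.4) with $m=0$ gives $X_0=g(\bar b)$. ∎

## Appendix C. Proof of Theorem 1

Feasibility follows from Lemma 1. Since $s(0)=0$, mode (S1) is used at time 1. Therefore

$$|s(1)|=X_0|\xi_0|,\qquad a(1)\ge\gamma s(1)^2-h-b(1).$$

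Here $X_0>0$ and $b(1)$ are deterministic. Because $w$ has unbounded support,

$$\Pr\big(X_1\ge L,\ |s(1)|\ge L\big)>0\quad\text{for every }L.\tag{C.1}$$

Choose $\delta,\bar w>0$ such that the event $I_j=\{\zeta_j\ge\delta,\ |w(j)|\le\bar w\}$ has probability $\pi_1>0$. On $I_j$ we have $|\xi_j|\ge1$. Take

$$L=\max\{L_0,\ \sigma\bar w/\gamma,\ e^4/(\gamma\delta)\}.$$

Suppose that the event in (C.1) and $I_1,\dots,I_{k-1}$ all occur. Parts 2 and 3 of Lemma 2 show by induction that, for $j=1,\dots,k-1$, mode (S1) is used at time $j+1$ and

$$|s(j+1)|\ge X_j\ge L,\qquad X_{j+1}\ge\gamma\delta X_j^2 .$$

Consequently $\gamma\delta X_k\ge\exp(2^{k+1})$ with probability at least $c\pi_1^k$. Thus

$$\mathbb E\|x(k+1)\|^2\ge\mu\,\mathbb EX_k^2\ge c\,\pi_1^k\exp(2^{k+2}),$$

which exceeds $\exp(2^{k+1})$ for large $k$. ∎

## Appendix D. Proof of Theorem 2

We use Lévy's zero-one law: $\Pr(\mathcal D\mid\mathcal F_k)\to\mathbf 1_{\mathcal D}$ almost surely for every event $\mathcal D$ determined by the noise sequence. In particular, $\mathcal D$ holds almost surely on the set where these conditional probabilities exceed a positive constant infinitely often.

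Put $\lambda_k=2$ if $\zeta_k>0$ and $\lambda_k=2/3$ otherwise. Then $\mathbb E\ln\lambda_k=\chi$.

**Step 1: either absorption or $X_k\to\infty$.** Suppose that $X_k\le L$. By part 4 of Lemma 2, a run of steps with $\zeta_j\le0$ leads to absorption at the origin, and the required length depends only on $L$. Indeed, $G$ decreases by a fixed amount at each such step until $\gamma\mu X_j^2\le h$.

The run has positive probability because $\mathbb E\zeta_j=0$. By Lévy's law, absorption occurs almost surely on $\{\liminf X_k<\infty\}$. It also has positive probability from the initial state.

**Step 2: upper bound on the growth.** Let

$$t_k=\ln\ln\max\{X_k,e\},\qquad Z_k=\ln(1+\bar c+\gamma|\zeta_k|).$$

The variables $Z_k\ge0$ are i.i.d. and integrable. For $t_k\ge1$, part 1 of Lemma 2 gives $\ln X_{k+1}\le\lambda_k\ln X_k+Z_k$, and hence

$$t_{k+1}\le t_k+\ln\lambda_k+\tfrac32Z_ke^{-t_k}.\tag{D.1}$$

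The strong law of large numbers yields $\limsup t_k/k\le\chi$ almost surely on $\{X_k\to\infty\}$.

If $\chi\le0$, we use a concave test function, as in Lamperti (1960). Taylor's formula and (D.1) give, for all $t_k$ above some constant $\bar t$,

$$\mathbb E\{\sqrt{t_{k+1}}\mid\mathcal F_k\}\le\sqrt{t_k}+\frac{\chi}{2\sqrt{t_k}}-c\,t_k^{-3/2}+\bar c\,e^{-t_k}\le\sqrt{t_k}.$$

Start $\sqrt{t_k}$ at any fixed time and stop it when $t_k\le\bar t$. The result is a nonnegative supermartingale, which has a finite limit. Hence $\Pr(X_k\to\infty)=0$, and Step 1 proves (a).

**Step 3: escape from large states.** Let $\chi>0$. Fix $\tau\in(0,2/3)$ such that $\chi_\tau=\mathbb E\ln(\lambda_0-\tau)>0$. For an integer $n\ge1$ put

$$\Pi_j=\prod_{l<j}(\lambda_l-\tau),\qquad n_j=n(j+1)^2 .$$

Let $\mathcal E_n$ be the event that, for all $j\ge0$,

$$|\zeta_j|\ge1/n_j,\qquad|\xi_j|\ge1/n_j,\qquad|w(j)|\le n_j,\qquad\Pi_j\ge(j+1)/n .$$

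We have $|\zeta_j|\ge\big||\xi_j|-\sqrt\mu\big|$. The bounded density and Chebyshev's inequality therefore show that each of the first three conditions fails with probability at most $\bar c/n_j$. The strong law gives $\inf_j\Pi_j/(j+1)>0$ almost surely. Hence $\Pr(\mathcal E_n)\to1$ as $n\to\infty$.

Choose $L=L(n,\tau)>1$ so large that, for all $j\ge0$, every $X\ge L^{(j+1)/n}$ satisfies

$$X\ge\max\{L_0,\ n_j,\ \sigma n_jn_{j+1}/\gamma\},\qquad X^\tau\ge\max\{n_j/\gamma,\ 1/c\},$$

with $c$ from Lemma 2. This is possible because the right-hand sides grow only polynomially in $j$.

Suppose that $X_0\ge L$, that (S1) is used at time 1, and that $\mathcal E_n$ occurs. We claim that, for every $j$,

$$X_j\ge L^{\Pi_j}\quad\text{and (S1) is used at time }j+1.\tag{D.2}$$

This holds for $j=0$. If it holds for $j$, then $X_j\ge L^{(j+1)/n}$. Part 2 of Lemma 2 gives $X_{j+1}\ge X_j^{\lambda_j-\tau}$ for either sign of $\zeta_j$. Moreover,

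$$\gamma|s(j+1)|\ge\gamma X_j/n_j\ge\sigma|w(j+1)|,$$

so (S1) is used at time $j+2$ by part 3. This proves (D.2).

By the strong law, (D.2) implies the event $\mathcal D_\tau=\{\liminf t_k/k\ge\chi_\tau\}$ almost surely.

**Step 4: conclusion.** Step 3 can be started at any time $k$, using the shifted noise sequence. By part 3 of Lemma 2, mode (S1) is used at time $k+1$ with conditional probability at least $\pi_0$. Choose $n$ with $\Pr(\mathcal E_n)\ge1-\pi_0/2$. Then

$$\Pr(\mathcal D_\tau\mid\mathcal F_k)\ge\pi_0/2\quad\text{whenever }X_k\ge L.\tag{D.3}$$

By Lévy's law, $\mathcal D_\tau$ holds almost surely on $\{X_k\to\infty\}$. Letting $\tau\to0$ along a sequence and using Step 2 gives $t_k/k\to\chi$ on this event.

For large $X_k$, part 5 of Lemma 2 and (2a) give

$$X_k\le\|x(k+1)\|\le\bar c\,(1+X_k^2+X_{k-1}^2)(1+|w(k)|)(1+|w(k-1)|).$$

Since $|w(k)|=o(k)$ almost surely, (7) follows.

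Finally, (C.1) and (D.3) give $\pi(\bar b)>0$, and Step 1 gives $\pi(\bar b)<1$. For each $n$ and all sufficiently large $\bar b$, part 6 of Lemma 2 gives $X_0\ge L(n,\tau)$. Mode (S1) is used at time 1 because $s(0)=0$. Hence $\pi(\bar b)\ge\Pr(\mathcal E_n)$ for such $\bar b$, and $\pi(\bar b)\to1$. ∎

## Appendix E. Proof of Proposition 1

We use a quantitative form of a standard induction for convex quadratic systems; compare Luo and Zhang (1999).

*Claim.* Let $S$ be defined by $j$ convex quadratic inequalities, and let $\mathcal L$ be a linear map. There is $\bar c$ such that, for every $\upsilon\in S$, some $\upsilon'\in S$ satisfies

$$\mathcal L\upsilon'=\mathcal L\upsilon,\qquad\|\upsilon'\|\le\bar c\,(1+\|\mathcal L\upsilon\|)^{2^j}.$$

Write the inequalities as $\upsilon^\top E_l\upsilon+\varphi_l^\top\upsilon\le h_l$ with $E_l\ge0$. Let

$$\mathcal R=\{d:\ \mathcal Ld=0,\ E_ld=0,\ \varphi_l^\top d\le0\text{ for all }l\}.$$

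Suppose first that $\varphi_l^\top d<0$ for some $l$ and some $d\in\mathcal R$. Drop inequality $l$ and obtain a point $\upsilon''$ by induction on $j$. Adding $\bar c(1+\|\upsilon''\|)^2d$ restores inequality $l$, preserves the others and gives the stated bound.

Otherwise, and in particular for $j=0$, the set $\mathcal R$ is a subspace along which $S$ and $\mathcal L$ are invariant. Let $\upsilon'$ be the projection of $\upsilon$ onto $\mathcal R^\perp$. Then $\|\upsilon'\|\le\bar c(1+\|\mathcal L\upsilon'\|)$. If no such constant existed, a normalized sequence of violating points would have a limit point of unit norm in $\mathcal R\cap\mathcal R^\perp$. This proves the claim.

Now take $\upsilon=(z(0|k),\Sigma(0|k),v(\cdot|k))$. The $j=MN$ constraints (4) are convex quadratic in $\upsilon$. By (3), $\Sigma(N|k)$ is the sum of a positive linear image of $\Sigma(0|k)$ and finitely many terms $(F_l\upsilon)(F_l\upsilon)^\top$, with fixed matrices $F_l$.

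Let $\mathcal L\upsilon$ collect $z(0|k)$, $\Sigma(0|k)$, $z(N|k)$ and all $F_l\upsilon$. The terminal constraints depend only on $\mathcal L\upsilon$, and they bound $z(N|k)$ and all $F_l\upsilon$ uniformly in $k$. Put

$$Y_k=e+\|x(k)\|+\|z(0|k)\|+\|\Sigma(0|k)\| .$$

If the problem is feasible, the claim provides a feasible plan of norm at most $\bar cY_k^{2^j}$. Optimality and $R>0$ then give $\|v(0|k)\|\le\bar cY_k^{2^j}$. Hence, in either mode,

$$Y_{k+1}\le\bar c\,(1+\|w(k)\|)\,Y_k^{\Delta},\qquad\Delta=2^{j+1}.$$

The series $\sum_k\Delta^{-k}\ln(1+\|w(k)\|)$ converges almost surely. Thus $\Delta^{-k}\ln Y_k$ is almost surely bounded, which proves the proposition. ∎

## Appendix F. Proof of Theorem 3

### Part (a)

All constants in this part are independent of the controller and of the initial state. Define

$$\mathcal G_k=\{y_i(k)\le h\text{ for all }i\},\qquad W_{k,n}=1+\mathbb E\Big\{\sum_{j=k+1}^{k+n}\|x(j)\|^2\,\Big|\,\mathcal F_k\Big\}\in[1,\infty].$$

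Call the noise at time $k$ *favorable* if $s(k)w_1(k)\le0$ and $b_{i-1}(k)w_i(k)\le0$ for all $i\ge2$. This has conditional probability at least $\pi_0^M$. By (8), the event $\mathcal G_k$ together with favorable noise implies $\mathcal G_{k+1}$.

**The cost of a large reserve.** On $\mathcal G_k$, suppose that the noise is favorable at the $M-1$ times $k,\dots,k+M-2$. Then

$$b_1(k+1)=r_1(k),\qquad b_i(k+i)\ge\gamma\,b_{i-1}(k+i-1)^2-h\quad(i=2,\dots,M).$$

For large $|r_1(k)|$ this gives $|b_M(k+M)|\ge c|r_1(k)|^{2^{M-1}}$. Since also $W_{k,M}\ge1$, we obtain

$$W_{k,M}\ge c\,|r_1(k)|^{2^M}\quad\text{on }\mathcal G_k.\tag{F.1}$$

**The risk of a small reserve.** Work on $\mathcal G_k\cap\{a(k)\ne0\}$. Let $U$ be finite and $\mathcal F_k$-measurable, with

$$U\ge\max\{1,\ |r_1(k)|,\ a(k)^2\}.$$

Put $c_1=\max\{1,(1+\sqrt{3/\gamma})/\sigma\}$. Consider the event that the noise at time $k$ is favorable and $|w_1(k)|\ge c_1\sqrt U/|a(k)|$.

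On this event, $\mathcal G_{k+1}$ holds and $|s(k+1)|\ge(\sigma c_1-1)\sqrt U\ge\sqrt{3U/\gamma}$. Constraint (8) at time $k+1$ then forces

$$a(k+1)\ge3U-h-r_1(k)\ge U .$$

By (9) and independence,

$$\Pr\big(\mathcal G_{k+1},\ a(k+1)\ge U\mid\mathcal F_k\big)\ge c\,|a(k)|^\nu U^{-\nu/2}.\tag{F.2}$$

**Raising the exponent.** Call $\theta$ *forced* if there are $n$ and $c>0$ such that, for every resetting controller, every initial state and every $k$,

$$W_{k,n}\ge c\,|a(k)|^\theta\quad\text{on }\mathcal G_k\cap\{|a(k)|\ge1\}.$$

The exponent $2$ is forced, because $\mathbb E\{s(k+1)^2\mid\mathcal F_k\}=\mu a(k)^2$.

Suppose that $\theta>0$ is forced with window $n$. Combining $W_{k,n+1}\ge\mathbb E\{W_{k+1,n}\mid\mathcal F_k\}$ with (F.2) gives

$$W_{k,n+1}\ge c\,|a(k)|^\nu U^{\theta-\nu/2}\quad\text{on }\mathcal G_k\cap\{a(k)\ne0\}.\tag{F.3}$$

Fix $\beta\ge2$ and let $|a(k)|\ge1$. If $|r_1(k)|\ge|a(k)|^\beta$, apply (F.1). Otherwise apply (F.3) with $U=|a(k)|^\beta$. It follows that

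$$\min\{2^M\beta,\ \nu+\beta(\theta-\nu/2)\}$$

is forced as well.

Assume that the supremum $\bar\theta\ge2$ of the forced exponents is finite. By continuity,

$$\min\{2^M\beta,\ \nu+\beta(\bar\theta-\nu/2)\}\le\bar\theta\quad\text{for all }\beta\ge2 .$$

For $\beta=2$ the second entry equals $2\bar\theta>\bar\theta$, so $\bar\beta:=2^{-M}\bar\theta\ge2$. For $\beta>\bar\beta$ the first entry exceeds $\bar\theta$, so the second is at most $\bar\theta$. Letting $\beta\downarrow\bar\beta$ yields

$$2^{M+1}\bar\beta(\bar\beta-1)\le\nu(\bar\beta-2).$$

Hence $\bar\beta>2$, and

$$\nu\ge2^{M+1}\Big(3+(\bar\beta-2)+\frac2{\bar\beta-2}\Big)\ge2^{M+1}(3+2\sqrt2)=\nu_M .$$

This contradicts $\nu<\nu_M$.

**Conclusion.** Some $\theta>\nu/2$ is therefore forced, say with window $n$. Letting $U\to\infty$ along a sequence in (F.3) gives

$$W_{k,n+1}=\infty\quad\text{on }\mathcal G_k\cap\{a(k)\ne0\}.$$

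This event holds at $k=0$ by (8) and the assumptions on the initial state. By (F.2) and induction, it has positive probability for every $k$. The assertion follows with $k^*=n+1$.

### Part (b)

The feedback satisfies (8) by construction. Put $\beta=2+\sqrt2$, $\theta=2^M\beta$ and $\nu=\nu_M=\beta\theta$. Then $\nu/2>\theta$. Since $2\beta-\beta^2/2=1$, we also have

$$\nu+\beta(\theta-\nu/2)=\theta .$$

With $\xi_k=1+\sigma w_1(k)$, the closed loop obeys

$$a(k+1)=\big(\gamma\xi_k^2a(k)^2-\Lambda a(k)^\beta\big)_+ .$$

For $U\ge0$ and $V>0$ we have $(U-V)_+^\theta\le U^{\nu/2}V^{\theta-\nu/2}$. Therefore

$$a(k+1)^\theta\le\gamma^{\nu/2}\Lambda^{\theta-\nu/2}\,|\xi_k|^\nu\,a(k)^\theta ,$$

which also holds when $a(k)=0$. Since $\mathbb E|\xi_k|^\nu<\infty$, a sufficiently large $\Lambda$ gives $\mathbb Ea(k)^\theta\le2^{-k}a(0)^\theta$. By Jensen's inequality, all moments of $a(k)$ of smaller positive order decay exponentially too.

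For $k\ge i$, the state $b_i(k)$ is a constant multiple of $a(k-i)^{2^{i-1}\beta}$. Because $2^i\beta\le\theta$, its second moment decays exponentially. By (2), the same then holds for $s$ and for all $y_i$.

### Part (c)

The feedback makes the conditional mean of $y_i(k+1)$, plus $f$ times its conditional standard deviation, nonpositive. Hence Cantelli's condition holds. Furthermore,

$$a(k+1)=a(k)\,(f\sigma|\xi_k|-\Lambda)_+ .$$

By dominated convergence, $\mathbb E(f\sigma|\xi_k|-\Lambda)_+^2\le1/2$ for large $\Lambda$. Thus $\mathbb Ea(k)^2\le2^{-k}a(0)^2$. For $k\ge i$, the state $b_i(k)$ is a constant multiple of $a(k-i)$, and the assertion follows from (2). ∎
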